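\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title{A Short Convergence Proof for Normalized Stochastic Gradient Descent Ascent with Momentum under Generalized Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Gao and Liu recently introduced the algorithm NSGDA-M for stochastic nonconvex--strongly concave minimax problems under generalized smoothness. Their main theorem bounds the average primal gradient norm over $T$ iterations by $\mathcal O((\log(2T/\delta)/T)^{1/4})$ with probability at least $1-\delta$. We give a short, self-contained proof of this theorem, with the same stepsizes, the same conditions on $T$ and the same warm start. A single elementary lemma, which measures errors in a smoothed norm, controls both the dual tracking error and the noise in the momentum. The proof needs no stopping time, no recursive moment generating function estimate for the tracking error, and no imported concentration inequality. It also allows sub-Gaussian primal noise and any closed convex dual domain. Gao and Liu's guarantee in expectation follows from the same pathwise estimates.

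\medskip
\noindent{\bf Key words.} Minimax optimization; generalized smoothness; normalized momentum; high-probability convergence.

\section{Introduction}

This paper concerns the stochastic minimax problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\max_{y\in\cY}\ \cL(x,y):=\E_{\xi\sim\mathcal P}[l(x,y;\xi)],
\end{equation}
in which $\cL$ is strongly concave in $y$ and need not be convex in $x$. The aim is to make the gradient of the primal function $\Phi(x):=\max_{y\in\cY}\cL(x,y)$ small.

When $\nabla\cL$ is Lipschitz, Lin et al.~\cite{lin} show that stochastic gradient descent ascent reaches an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-4})$ samples, and Laguel et al.~\cite{laguel} obtain high-probability guarantees for a related single-loop method. Zhang et al.~\cite{zhang} introduce the weaker $(L_0,L_1)$-smoothness condition, under which the local Lipschitz constant may grow with the gradient. For minimax problems with generalized smoothness, Xian et al.~\cite{xian} use a stopping time to obtain a complexity that is polynomial in the inverse failure probability $1/\delta$. Gao and Liu~\cite[Theorem~3.5]{gao} reduce the complexity to $\mathcal O(\epsilon^{-4}\log(1/(\epsilon\delta)))$ with NSGDA-M, which takes normalized momentum steps in $x$ and projected stochastic gradient steps in $y$.

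The main difficulty is a circularity. The dual step is known to contract only near the inner maximizer, and contraction is what keeps the iterates near that maximizer. Gao and Liu resolve this by stopping the squared tracking error. They fit the stopped process into the moment generating function (MGF) recursion of Cutler et al.~\cite[Proposition~29]{cutler}, and then show by contradiction that, with high probability, the process does not stop early. They treat the momentum noise separately, by lifting it to $(\R^n)^T$ and applying a Hilbert-space martingale inequality~\cite[Lemma~2.4]{liu}. We know of no other proof of their theorem. The closest earlier analysis, by Gong et al.~\cite{gong} for bilevel problems with a Lipschitz smooth lower level, also builds on~\cite{cutler}.

We replace both probabilistic arguments by one lemma (Lemma~\ref{lem:key}), in which an error $z$ is measured by $\sqrt{r^2+\|z\|^2}-r$ instead of $\|z\|^2$. The gradient of this function has norm at most one. The noise therefore enters through a scalar sum whose increments are sub-Gaussian \emph{wherever the iterates are}. This sum can be bounded before anything is known about the trajectory, and the circularity becomes an ordinary induction on $t$.

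Several ingredients come from earlier work. Juditsky and Nemirovski~\cite{juditsky} use a smoothed norm with bounded gradient to reduce deviation bounds for vector martingales to scalar ones, and Cutkosky and Mehta~\cite[Appendix~C]{cm21} give another such reduction. We apply the smoothing idea to a recursion that contracts only locally and has a moving target. Chandak~\cite{chandak} gives a different elementary analysis, by noise averaging and induction, of unprojected stochastic approximation with a fixed global contraction. Our deterministic lemmas are condensed forms of standard arguments for the primal function~\cite{lin,gao} and for normalized momentum~\cite{cm20,zjfw,gong,gao}. All of them are proved below.

Section~\ref{sec:prelim} recalls the algorithm and its assumptions. Section~\ref{sec:analysis} begins with the deterministic estimates. The main theorem is proved in Subsection~\ref{sec:hp}, and the bound in expectation is recovered in Subsection~\ref{sec:exp}.

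\medskip
\noindent\textbf{Notation.}
Norms are Euclidean, and $\proj_{\cY}$ is the nearest-point map onto $\cY$. We write $[x,x']$ for the segment joining $x$ and $x'$, and set $v/\|v\|:=0$ if $v=0$. Time indices start at $0$.

\section{Preliminaries and Algorithm}\label{sec:prelim}

NSGDA-M~\cite{gao} has stepsizes $\eta_x,\eta_y>0$ and a momentum parameter $\beta\in(0,1)$. It starts from deterministic points $x^0\in\R^n$ and $y^0\in\cY$, with $m^0=0$. For $t=0,\dots,T-1$ it draws $\xi^t\sim\mathcal P$ and sets
\begin{align*}
m^{t+1}&=\beta m^t+(1-\beta)G_x(x^t,y^t,\xi^t),\\
x^{t+1}&=x^t-\eta_x\,m^{t+1}/\|m^{t+1}\|,\\
y^{t+1}&=\proj_{\cY}\bigl(y^t+\eta_yG_y(x^t,y^t,\xi^t)\bigr).
\end{align*}
Let $\cF_t:=\sigma(\xi^0,\dots,\xi^{t-1})$, and denote the errors of the stochastic gradients $G_x,G_y$ by
\[
\Delta_x^t:=G_x(x^t,y^t,\xi^t)-\nabla_x\cL(x^t,y^t),\qquad
\Delta_y^t:=G_y(x^t,y^t,\xi^t)-\nabla_y\cL(x^t,y^t).
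\]

\begin{ass}\label{a:lower}
$\Delta_\Phi:=\Phi(x^0)-\inf_x\Phi(x)$ is finite.
\end{ass}

\begin{ass}\label{a:concave}
The set $\cY\subseteq\R^m$ is nonempty, closed and convex, and each $\cL(x,\cdot)$ is $\mu$-strongly concave, where $\mu>0$. Its unique maximizer over $\cY$ is denoted by $y^*(x)$.
\end{ass}

\begin{ass}\label{a:smooth}
$\cL$ is differentiable, and there are $L_{x,0},L_{x,1},L_{y,0},L_{y,1}>0$ such that
\begin{align*}
\|\nabla_x\cL(\mathbf u)-\nabla_x\cL(\mathbf u')\|&\le(L_{x,0}+L_{x,1}\|\nabla_x\cL(\mathbf u)\|)\|\mathbf u-\mathbf u'\|,\\
\|\nabla_y\cL(\mathbf u)-\nabla_y\cL(\mathbf u')\|&\le(L_{y,0}+L_{y,1}\|\nabla_y\cL(\mathbf u)\|)\|\mathbf u-\mathbf u'\|
\end{align*}
whenever $\|\mathbf u-\mathbf u'\|\le 1/L_{x,1}+1/L_{y,1}$.
\end{ass}

\begin{ass}\label{a:B}
For some $B\ge0$ and all $x$, $\|\nabla_y\cL(x,y^*(x))\|\le B$.
\end{ass}

\begin{ass}\label{a:unbiased}
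$\E[\Delta_x^t\mid\cF_t]=0$ and $\E[\Delta_y^t\mid\cF_t]=0$ for all $t$.
\end{ass}

These are Assumptions 1--5 of~\cite{gao}, except that there $\cY$ must be compact or equal to $\R^m$. They are in force throughout. We set
\[
L_y:=L_{y,0}+L_{y,1}B,\qquad \kappa:=L_y/\mu,\qquad
M(x):=L_{x,0}+L_{x,1}\|\nabla_x\cL(x,y^*(x))\|.
\]
We apply Assumption~\ref{a:smooth} only with $\mathbf u=(x,y^*(x))$, where its two Lipschitz factors are at most $M(x)$ and $L_y$, respectively.

\section{Convergence Analysis}\label{sec:analysis}

The first three lemmas involve no probability. They treat the primal function, the dual step and the primal step.

\begin{lem}\label{lem:phi}
$\Phi$ is differentiable, with $\nabla\Phi(x)=\nabla_x\cL(x,y^*(x))$. If $(1+\kappa)\|x'-x\|\le1/L_{x,1}$, then
\[
\|y^*(x')-y^*(x)\|\le\kappa\|x'-x\|,\qquad
\|\nabla\Phi(x')-\nabla\Phi(x)\|\le(1+\kappa)M(x)\|x'-x\|.
\]
\end{lem}

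\begin{proof}
Let $y=y^*(x)$ and $y'=y^*(x')$. Optimality gives
$\langle\nabla_y\cL(x',y'),y-y'\rangle\le0\le\langle\nabla_y\cL(x,y),y-y'\rangle$. Together with strong concavity, this yields
\begin{align*}
\mu\|y-y'\|^2&\le\langle\nabla_y\cL(x',y')-\nabla_y\cL(x',y),y-y'\rangle\\
&\le\langle\nabla_y\cL(x,y)-\nabla_y\cL(x',y),y-y'\rangle\le L_y\|x'-x\|\,\|y-y'\|,
\end{align*}
which is the first bound. Next,
\[
\cL(x',y)-\cL(x,y)\le\Phi(x')-\Phi(x)\le\cL(x',y')-\cL(x,y').
\]
As $x'\to x$, both outer terms equal $\langle\nabla_x\cL(x,y),x'-x\rangle+o(\|x'-x\|)$, because $y'\to y$ and $\nabla_x\cL$ is continuous at $(x,y)$. This identifies $\nabla\Phi$. The second bound is Assumption~\ref{a:smooth} for the points $(x,y)$ and $(x',y')$.
\end{proof}

From now on we write
\[
a:=1-\beta,\qquad p:=(1+\kappa)\eta_x/a,\qquad g_t:=\|\nabla\Phi(x^t)\|,\qquad e_t:=y^t-y^*(x^t),
\]
and define the noise part of the momentum by $w_0:=0$ and $w_{t+1}:=\beta w_t+a\Delta_x^t$. Both theorems below assume
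\begin{equation}\label{eq:step}
\eta_x\le\frac{1-\beta}{8(1+\kappa)L_{x,1}},\qquad\text{that is,}\qquad p\le\frac1{8L_{x,1}}.
\end{equation}
Since $\|x^{t+1}-x^t\|\le\eta_x$, Lemma~\ref{lem:phi} then applies to $x=x^t$ and every $x'\in[x^t,x^{t+1}]$.

\begin{lem}\label{lem:dual}
Suppose \eqref{eq:step} holds, and let $v_t:=e_t+\eta_y\bigl(\nabla_y\cL(x^t,y^t)-\nabla_y\cL(x^t,y^*(x^t))\bigr)$. Then
\begin{gather*}
\|e_{t+1}\|\le\|v_t+\eta_y\Delta_y^t\|+\kappa\eta_x,\\
\|v_t\|^2\le(1-2\mu\eta_y+L_y^2\eta_y^2)\|e_t\|^2\quad\text{whenever }\|e_t\|\le1/L_{x,1}.
\end{gather*}
\end{lem}

\begin{proof}
By optimality, $y^*(x^t)=\proj_{\cY}\bigl(y^*(x^t)+\eta_y\nabla_y\cL(x^t,y^*(x^t))\bigr)$. Projection is nonexpansive, so $\|y^{t+1}-y^*(x^t)\|\le\|v_t+\eta_y\Delta_y^t\|$. By Lemma~\ref{lem:phi} the maximizer moves by at most $\kappa\eta_x$, which gives the first bound. For the second, expand $\|v_t\|^2$. Bound the cross term by strong concavity and the squared gradient difference by $L_y^2\|e_t\|^2$.
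\end{proof}

\begin{lem}\label{lem:primal}
Suppose \eqref{eq:step} holds. On any trajectory, if $N\le T$ and $\|e_t\|\le1/(4L_{x,1})$ for all $t<N$, then
\[
\sum_{t<N}g_t\le\frac{4\Delta_\Phi}{\eta_x}+\frac{8g_0}{a}
+8\sum_{t<N}\bigl(\|w_{t+1}\|+L_{x,0}\|e_t\|+L_{x,0}\,p\bigr).
\]
\end{lem}

\begin{proof}
For $t<N$ let
\begin{equation}\label{eq:q}
q_t:=M(x^t)(\|e_t\|+p)\le\tfrac38g_t+L_{x,0}(\|e_t\|+p),
\end{equation}
and define $D_0:=g_0$ and $D_{t+1}:=\beta D_t+aq_t$. The vector $h_t:=m^t-w_t$ satisfies $h_0=0$ and $h_{t+1}=\beta h_t+a\nabla_x\cL(x^t,y^t)$. For $x\in[x^t,x^{t+1}]$, Assumption~\ref{a:smooth} and Lemma~\ref{lem:phi} give
\[
\|h_{t+1}-\nabla\Phi(x)\|\le\beta\|h_t-\nabla\Phi(x^t)\|+aM(x^t)\|e_t\|+(1+\kappa)M(x^t)\eta_x\le D_{t+1},
\]
where the last step uses $\|h_t-\nabla\Phi(x^t)\|\le D_t$, which holds by induction. Thus $\nabla\Phi$ is within $D_{t+1}+\|w_{t+1}\|$ of $m^{t+1}$ on the whole segment. By the mean value theorem,
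\[
\frac{\Phi(x^t)-\Phi(x^{t+1})}{\eta_x}\ge\|m^{t+1}\|-D_{t+1}-\|w_{t+1}\|\ge g_t-2D_{t+1}-2\|w_{t+1}\|.
\]
Substituting $D_{t+1}=q_t+\frac\beta a(D_t-D_{t+1})$ and telescoping, we obtain
\[
\sum_{t<N}g_t\le\frac{\Delta_\Phi}{\eta_x}+\frac{2g_0}a+2\sum_{t<N}\bigl(q_t+\|w_{t+1}\|\bigr).
\]
Now insert \eqref{eq:q} and move $\frac34\sum_{t<N}g_t$ to the left.
\end{proof}

\subsection{Convergence in high probability}\label{sec:hp}

It remains to bound $e_t$ and $w_t$. Call a sequence of random vectors $(\zeta_t)$ a \emph{$\sigma$-sub-Gaussian noise} if each $\zeta_t$ is $\cF_{t+1}$-measurable, $\E[\zeta_t\mid\cF_t]=0$, and
\[
\Prob(\|\zeta_t\|\ge\lambda\mid\cF_t)\le2e^{-\lambda^2/(2\sigma^2)}\qquad\text{for all }\lambda\ge0.
\]

\begin{ass}\label{a:subg}
For some $\sigma_x,\sigma_y>0$, the sequence $(\Delta_x^t)$ is a $\sigma_x$-sub-Gaussian noise and $(\Delta_y^t)$ is a $\sigma_y$-sub-Gaussian noise.
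\end{ass}

Gao and Liu make the same assumption on $\Delta_y^t$ and require $\|\Delta_x^t\|\le\sigma_x$ almost surely. Their requirement implies ours with the same $\sigma_x$, because $2e^{-1/2}>1$. In this subsection $T\ge2$, $\delta\in(0,1)$ and $\ell_T:=\log(2T/\delta)$.

\begin{lem}\label{lem:key}
Let $\theta\in(0,1)$, $\sigma>0$ and $d\ge0$ be constants. Let $(\zeta_t)$ be a $\sigma$-sub-Gaussian noise, and let $z_t,v_t$ be any $\cF_t$-measurable random vectors. Put
\[
r:=\sigma\sqrt{2\ell_T/\theta},\qquad R_t:=(1-\theta)^t\|z_0\|+d/\theta+6r.
\]
Suppose that for every $t<T$,
\begin{enumerate}
\item[\rm(i)] $\|z_{t+1}\|\le\|v_t+\zeta_t\|+d$;
\item[\rm(ii)] $\|v_t\|\le(1-\theta)\|z_t\|$ whenever $\|z_t\|\le R_0$.
\end{enumerate}
Then, with probability at least $1-\delta/2$, we have $\|z_t\|\le R_t$ for all $t\le T$.
\end{lem}

\begin{proof}
\emph{The good event.} Define the scalars
\[
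X_t:=\frac{\langle v_t,\zeta_t\rangle}{\sqrt{r^2+\|v_t\|^2}},\qquad
S_t:=\sum_{i<t}(1-\theta)^{t-1-i}X_i.
\]
Whatever the size of $v_t$, we have $|X_t|\le\|\zeta_t\|$ and $\E[X_t\mid\cF_t]=0$, so the usual Chernoff argument applies. In detail, integrating the tail bound gives $\E[X_t^{2k}\mid\cF_t]\le2\,k!\,(2\sigma^2)^k$. Since $e^u\le u+2\cosh u-1$ and $(2k)!\ge2(k!)^2$ for $k\ge1$,
\[
\E[e^{\lambda X_t}\mid\cF_t]\le1+\sum_{k\ge1}\frac{4\,k!\,(2\sigma^2\lambda^2)^k}{(2k)!}\le e^{4\sigma^2\lambda^2}\qquad(\lambda\in\R).
\]
As $\sum_{j\ge0}(1-\theta)^{2j}\le1/\theta$, the tower property gives $\E e^{\lambda S_t}\le e^{4\sigma^2\lambda^2/\theta}$. Markov's inequality with $\lambda=\theta r/(2\sigma^2)$ yields $\Prob(S_t>4r)\le e^{-\theta r^2/\sigma^2}=e^{-2\ell_T}$. Also $\Prob(\|\zeta_t\|^2>2\theta r^2)\le2e^{-2\ell_T}$ by hypothesis. Hence, outside an event of probability at most $3Te^{-2\ell_T}=3\delta^2/(4T)\le\delta/2$,
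\begin{equation}\label{eq:good}
S_t\le4r\quad(t\le T)\qquad\text{and}\qquad\|\zeta_t\|^2\le2\theta r^2\quad(t<T).
\end{equation}

\emph{The induction.} Fix an outcome satisfying \eqref{eq:good}, and let $\varphi(u):=\sqrt{r^2+u^2}-r$ for $u\ge0$. This function is increasing, convex and $1$-Lipschitz, with $\varphi(0)=0$ and $u-r\le\varphi(u)\le u$. By (i) and the concavity of the square root,
\begin{equation}\label{eq:onestep}
\varphi(\|z_{t+1}\|)\le\varphi(\|v_t\|)+\frac{2\langle v_t,\zeta_t\rangle+\|\zeta_t\|^2}{2\sqrt{r^2+\|v_t\|^2}}+d
\le\varphi(\|v_t\|)+X_t+\theta r+d.
\end{equation}
We claim that for all $t\le T$,
\begin{equation}\label{eq:claim}
\varphi(\|z_t\|)\le(1-\theta)^t\|z_0\|+d/\theta+r+S_t.
\end{equation}
By \eqref{eq:good} and $u\le\varphi(u)+r$, the claim at time $t$ implies $\|z_t\|\le R_t$, which is the desired bound. The claim holds at $t=0$. If it holds at some $t<T$, then $\|z_t\|\le R_t\le R_0$, so (ii) and convexity give $\varphi(\|v_t\|)\le(1-\theta)\varphi(\|z_t\|)$. Inserting this and \eqref{eq:claim} into \eqref{eq:onestep} proves the claim at $t+1$, because $S_{t+1}=(1-\theta)S_t+X_t$.
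\end{proof}

We can now prove the main theorem. Its parameters and numerical thresholds are exactly those of~\cite[Theorem~3.5]{gao}.

\begin{theorem}\label{thm:hp}
Let Assumptions~\ref{a:lower}--\ref{a:subg} hold. Put
\[
\rho:=\Bigl(\frac{\ell_T}T\Bigr)^{1/4},\qquad
c:=\Bigl(\frac{4\kappa^2\mu^2}{121\sigma_y^2(1+\kappa)^2L_{x,0}^2}\Bigr)^{1/3},
\]
and run NSGDA-M with
\[
1-\beta=\frac1{\sqrt{T\ell_T}},\qquad\eta_y=\frac{(1-\beta)c}\mu,\qquad\eta_x=\frac{(1-\beta)\rho}{(1+\kappa)L_{x,0}}.
\]
Assume that $\|y^0-y^*(x^0)\|\le1/(16L_{x,1})$, and that $T$ is large enough for \eqref{eq:step} and
\begin{equation}\label{eq:etay}
\eta_y\le\min\Bigl\{\frac1{5\mu},\ \frac\mu{4L_y^2},\ \frac{\mu}{18K\sigma_y^2L_{x,1}^2\ell_T}\Bigr\},
\qquad K:=\frac{3751}{10}+\frac{22}{\log4},
\end{equation}
to hold. Then, with probability at least $1-\delta$,
\[
\frac1T\sum_{t=0}^{T-1}\|\nabla\Phi(x^t)\|\le C\Bigl(\frac{\ell_T}T\Bigr)^{1/4},
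\]
where $C$ depends on neither $T$ nor $\delta$.
\end{theorem}

\begin{proof}
The parameter choices give $a\ell_T=\rho^2=1/(aT)$, $L_{x,0}\,p=\rho$, and
\[
s:=\sigma_y\sqrt{\frac{\eta_y\ell_T}\mu}=\frac{\sqrt c\,\sigma_y}\mu\,\rho,\qquad
\frac{\kappa\eta_x}{\mu\eta_y}=\frac{\kappa\rho}{c(1+\kappa)L_{x,0}}=\frac{11}2\,s.
\]
Since $18K>18\cdot390>83^2$, the third bound in \eqref{eq:etay} gives $s\le1/(83L_{x,1})$.

First apply Lemma~\ref{lem:key} to $z_t=e_t$ and $\zeta_t=\eta_y\Delta_y^t$, with $v_t$ from Lemma~\ref{lem:dual} and
\[
\sigma=\eta_y\sigma_y,\qquad d=\kappa\eta_x,\qquad\theta=\tfrac78\mu\eta_y<1.
\]
For these values,
\[
\frac d\theta+6r=\Bigl(\frac{44}7+\frac{24}{\sqrt7}\Bigr)s\le\frac{31}2\,s\le\frac3{16L_{x,1}},
\qquad\text{so}\qquad R_0\le\frac1{4L_{x,1}}.
\]
Lemma~\ref{lem:dual} supplies (i). It also supplies (ii), because the second bound in \eqref{eq:etay} gives $1-2\mu\eta_y+L_y^2\eta_y^2\le1-2\theta\le(1-\theta)^2$.

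Next apply Lemma~\ref{lem:key} to $z_t=w_t$, $v_t=\beta w_t$ and $\zeta_t=a\Delta_x^t$, with $\sigma=a\sigma_x$, $d=0$ and $\theta=a$. Here (i) and (ii) hold with equality, and $r=\sqrt2\,\sigma_x\rho$.

Consequently, with probability at least $1-\delta$, for all $t\le T$,
\[
\|e_t\|\le\bigl(1-\tfrac78ca\bigr)^t\|e_0\|+\frac{31}2\,s\le\frac1{4L_{x,1}}
\qquad\text{and}\qquad\|w_t\|\le9\sigma_x\rho.
\]
On this event, Lemma~\ref{lem:primal} with $N=T$ and a geometric sum give
\begin{equation}\label{eq:explicit}
\begin{split}
\frac1T\sum_{t<T}g_t\le{}&\Bigl(4(1+\kappa)L_{x,0}\Delta_\Phi+72\sigma_x+\frac{124L_{x,0}\sqrt c\,\sigma_y}\mu+8\Bigr)\rho\\
&+\Bigl(8g_0+\frac{64L_{x,0}\|e_0\|}{7c}\Bigr)\rho^2.
\end{split}
\end{equation}
Finally, $\rho=L_{x,0}\,p\le L_{x,0}/(8L_{x,1})$ by \eqref{eq:step}, so the right-hand side is at most $C\rho$.
\end{proof}

Theorem~\ref{thm:hp} gives the complexity $\mathcal O(\epsilon^{-4}\log(1/(\epsilon\delta)))$ of~\cite{gao}, with one sample per iteration. The dependence on the problem data is also preserved: up to a numerical factor, each term of \eqref{eq:explicit} appears in the final estimate of Gao and Liu's proof. The only factor that is larger here is that of $\sigma_x$, which is $72$ rather than $32$ and now covers unbounded primal noise.

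\subsection{Convergence in expectation}\label{sec:exp}

Lemmas~\ref{lem:dual} and~\ref{lem:primal} also shorten the proof of the second result of Gao and Liu~\cite[Theorem~3.6]{gao}. For this result, Assumption~\ref{a:subg} is replaced by the following conditions from their paper.

\begin{ass}\label{a:var}
For some $G_\Phi,\sigma_x,\sigma_y>0$ and all $t$, almost surely,
\[
\|\nabla\Phi(x^t)\|\le G_\Phi,\qquad\E[\|\Delta_x^t\|^2\mid\cF_t]\le\sigma_x^2,\qquad\E[\|\Delta_y^t\|^2\mid\cF_t]\le\sigma_y^2.
\]
\end{ass}

With only second moments available, we keep the stopping time of~\cite{xian,gao}. One telescoping sum takes the place of the two inductions in~\cite{gao}.

\begin{theorem}\label{thm:exp}
Let Assumptions~\ref{a:lower}--\ref{a:unbiased} and~\ref{a:var} hold, let $\delta\in(0,1)$, and run NSGDA-M with
\[
1-\beta=\frac{\mu\sqrt\delta}{40L_{x,1}\sigma_y\sqrt T},\qquad
\eta_y=\frac{5(1-\beta)}\mu,\qquad
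\eta_x=\frac{\sqrt{5(1-\beta)\delta}}{16\kappa L_{x,1}\sqrt T}.
\]
Assume \eqref{eq:step}, $1-\beta\le1/3$, $\eta_y\le\mu/L_y^2$ and $\|y^0-y^*(x^0)\|\le\sqrt\delta/(16L_{x,1})$. Then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Phi(x^t)\|\le\frac C{\delta^{3/4}T^{1/4}}+G_\Phi\delta,
\]
where $C$ depends on neither $T$ nor $\delta$. For $\delta=T^{-1/7}$ the bound is $(C+G_\Phi)T^{-1/7}$.
\end{theorem}

\begin{proof}
Put $b:=\mu\eta_y\le5/3$ and $\nu:=\sqrt\delta/(16L_{x,1})$, so that $\eta_y^2\sigma_y^2=4\nu^2/T$ and $\kappa^2\eta_x^2=b\nu^2/T$. Let $\tau$ be the first $t<T$ with $\|e_t\|>1/(4L_{x,1})$, and let $\tau=T$ if there is none. On the event $\{t<\tau\}\in\cF_t$, Lemma~\ref{lem:dual} and Young's inequality give
\begin{align*}
\E[\|e_{t+1}\|^2\mid\cF_t]
&\le\Bigl(1+\frac b2\Bigr)\Bigl((1-b)\|e_t\|^2+\frac{4\nu^2}T\Bigr)+\Bigl(1+\frac2b\Bigr)\frac{b\nu^2}T\\
&\le\Bigl(1-\frac b2\Bigr)\|e_t\|^2+\frac{11\nu^2}T.
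\end{align*}
Multiply by $\mathbf 1_{\{t<\tau\}}$, take expectations and sum over $t<T$. Since $\|e_0\|\le\nu$,
\[
\E\|e_\tau\|^2+\frac b2\,\E\sum_{t<\tau}\|e_t\|^2\le12\nu^2.
\]
Markov's inequality now gives $\Prob(\tau<T)\le16L_{x,1}^2\cdot12\nu^2\le\delta$, and the Cauchy--Schwarz inequality gives $\frac1T\E\sum_{t<\tau}\|e_t\|\le5\nu/\sqrt{bT}$. By orthogonality of martingale differences, $\E\|w_t\|^2\le a^2\sigma_x^2/(1-\beta^2)\le a\sigma_x^2$. Apply Lemma~\ref{lem:primal} with $N=\tau$, and use $g_t\le G_\Phi$ for $t\ge\tau$:
\[
\frac1T\sum_{t<T}\E g_t\le\frac{4\Delta_\Phi}{T\eta_x}+\frac{8g_0}{Ta}
+8\Bigl(\sigma_x\sqrt a+\frac{5L_{x,0}\nu}{\sqrt{bT}}+L_{x,0}\,p\Bigr)+G_\Phi\delta.
\]
The first three terms on the right are constant multiples of $\delta^{-3/4}T^{-1/4}$, $(\delta T)^{-1/2}$ and $(\delta/T)^{1/4}$, respectively. Each of these is at most $\delta^{-3/4}T^{-1/4}$.
\end{proof}

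\end{document}
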